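# Likelihood Based Hierarchical Clustering: A Short Proof and a Correction of the Characterization Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Castro, Coates and Nowak characterized the maximum likelihood tree of a noisy similarity matrix: on that tree, the unconstrained fit already satisfies the monotonicity constraint. This paper gives a short proof that uses no auxiliary lemmas and does not require independent measurements. It applies to any strictly concave log-likelihood that tends to $-\infty$ at infinity and is differentiable at the constrained optimum. The original statement omits differentiability, and a three-leaf example shows that it is false as printed. For the original independent model without differentiability, we prove the theorem whenever the strict inequality used in the original proof holds. For location families, we prove it for almost every data set.

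## I. Introduction

Hierarchical clustering arranges a set of objects as the leaves of a rooted tree. In the likelihood framework of Castro, Coates and Nowak [1], each internal node carries a similarity value, and these values must increase away from the root. Scoring a tree therefore appears to require a constrained optimization. The main theorem of [1] says that this can be avoided: if the constraint lowers the score of a tree, then some other tree scores strictly higher. It is then enough to fit each tree without the constraint and to discard the trees whose fit violates it.

This paper derives the theorem from one observation. At the constrained optimum we may raise the similarities between two sibling clusters, and we may lower all similarities by a constant. Every direction available to the unconstrained fit is a *nonnegative* combination of these moves. Since the derivative of the log-likelihood is linear, if the unconstrained fit is an improvement, then so is one of the moves.

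Two tree operations are taken from [1]: contracting links with tied values, and giving two siblings a new parent. The analysis around them is replaced. The proof in [1] shows that the constrained optimum is the unconstrained optimum of the contracted tree. It then separates the likelihood node by node (Lemma 1 there) and compares the maximizer of a sum with those of its summands (Lemma 2 there). Finally it treats two cases, one by a chord estimate and the other by restoring the contracted links. Here all of these steps give way to a single identity, equation (8) below. The likelihood is never separated into terms, so correlated errors are covered as well.

The theorem also needs a correction. Only strict concavity is assumed in [1], but both Lemma 2 and Theorem 1 of that paper can fail when the log-likelihood has corners. We give a counterexample. We also show that nothing is lost relative to [1]: in the independent model, the same moves prove the theorem whenever the conclusion of that lemma holds, with or without corners.

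Least squares fitting of such trees goes back at least to Chandon, Lemaire and Pouget [2], and the likelihood viewpoint at least to Degens [3]. For least squares, Fahey, Hoşten, Krieger and Timpe [4, Theorem 3.4] proved that the best tree is an orthogonal projection of the data onto a maximal cone of tree space, using two lemmas on chains of flats. We know of no proof for general likelihoods other than the one in [1]. Our identity is in the spirit of the balancing property of tropical varieties, of which this tree space is an example [5]. For a single node with three children, a corresponding linear relation appears in Davidson and Sullivant [6, proof of Corollary 3.4]. That a positive spanning set contains an ascent direction at a nonstationary point is a standard principle in direct search methods [7].

Sections II and III set up the trees and the likelihood. Section IV states the theorem, and Section V treats likelihoods with corners. Section VI contains closing comments. The proofs, which use no results from the works just cited, are collected in Section VII.

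## II. Problem Statement

Let $S$ be a finite set with at least two elements. A *tree* is a rooted tree with leaf set $S$ in which every internal (non-leaf) node has at least two children. Write $f(k)$ for the parent of a node $k$, and $a(i,j)$ for the nearest common ancestor of leaves $i$ and $j$. The *cluster* $S(k)$ is the set of leaves at or below $k$. Two distinct nodes with the same parent are *siblings*. A link is *internal* if both of its ends are internal nodes, and $n(T)$ is the number of internal links of $T$.

Let $\mathcal M$ be the vector space of real symmetric matrices indexed by $S$, with the diagonal omitted, and let $\mathbf J\in\mathcal M$ be the all-ones matrix. Assigning a value $\gamma_k$ to each internal node of $T$ defines a matrix by $\gamma_{ij}=\gamma_{a(i,j)}$. These matrices form a linear subspace $\boldsymbol\Gamma(T)$ of $\mathcal M$. Define

$$
\mathcal G(T)=\{\boldsymbol\gamma\in\boldsymbol\Gamma(T):\ \gamma_{f(k)}<\gamma_k \text{ for every internal link } (f(k),k)\}. \tag{1}
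$$

This set is open in $\boldsymbol\Gamma(T)$, and its closure $\overline{\mathcal G(T)}$ is obtained by allowing equality in (1). We call a matrix *monotonic* if it lies in $\mathcal G(T)$ for some tree $T$.

## III. Likelihood Formulation

Fix the observed similarities $\mathbf x$, and write $\ell(\boldsymbol\gamma)=\log p(\mathbf x|\boldsymbol\gamma)$. Our standing assumption is the following.

**(C)** The function $\ell:\mathcal M\to\mathbb R$ is strictly concave, and $\ell(\boldsymbol\gamma)\to-\infty$ as $\|\boldsymbol\gamma\|\to\infty$.

The model of [1], which we call the *independent model*, is

$$
\ell(\boldsymbol\gamma)=\sum_{\{i,j\}}g_{ij}(\gamma_{ij}),\qquad g_{ij}(t)=h_{ij}(x_{ij}|t)+h_{ji}(x_{ji}|t). \tag{2}
$$

The sum runs over unordered pairs of distinct leaves, and each log-density $h_{ij}(x_{ij}|\cdot)$ is strictly concave on $\mathbb R$ and has a maximizer. Such a function is bounded above and tends to $-\infty$ in both directions, so (2) satisfies (C).

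Under (C), $\ell$ is continuous and has a unique maximizer on every nonempty closed convex set. We may therefore define the unconstrained and constrained fits

$$
\widehat{\boldsymbol\gamma}(T)=\arg\max_{\boldsymbol\gamma\in\boldsymbol\Gamma(T)}\ell(\boldsymbol\gamma),\qquad
\overline{\boldsymbol\gamma}(T)=\arg\max_{\boldsymbol\gamma\in\overline{\mathcal G(T)}}\ell(\boldsymbol\gamma). \tag{3}
$$

A *maximum likelihood tree* (MLT) is a tree that maximizes $\sup_{\mathcal G(T)}\ell=\ell(\overline{\boldsymbol\gamma}(T))$.

## IV. Characterization of the Maximum Likelihood Tree

The following is Theorem 1 of [1], with independence removed and differentiability at one point added. It is proved in Section VII-A.

**Theorem 1:** *Assume (C), and let $\widetilde T$ be a tree such that $\ell$ is differentiable at $\overline{\boldsymbol\gamma}(\widetilde T)$. If*

$$
\max_{\boldsymbol\gamma'\in\boldsymbol\Gamma(\widetilde T)}p(\mathbf x|\boldsymbol\gamma')\;>\;\max_{\boldsymbol\gamma'\in\overline{\mathcal G(\widetilde T)}}p(\mathbf x|\boldsymbol\gamma'), \tag{4}
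$$

*then there are a tree $T\neq\widetilde T$ with $n(T)\le n(\widetilde T)$ and a matrix $\boldsymbol\gamma\in\mathcal G(T)$ such that*

$$
p(\mathbf x|\boldsymbol\gamma)\;>\;\max_{\boldsymbol\gamma'\in\overline{\mathcal G(\widetilde T)}}p(\mathbf x|\boldsymbol\gamma'). \tag{5}
$$

*In particular, if $\widetilde T$ is an MLT, then*

$$
\widehat{\boldsymbol\gamma}(\widetilde T)=\overline{\boldsymbol\gamma}(\widetilde T). \tag{6}
$$

*Remark 1:* The hypotheses hold for every tree in the independent model with differentiable log-densities. They also hold for jointly Gaussian measurements with means $\gamma_{ij}$ and any fixed positive definite covariance matrix.

*Remark 2:* The bound on $n(T)$ is also obtained in [1], where it is used for penalized estimation. For differentiable $\ell$ and $\lambda\ge0$, it shows that (6) holds for every tree maximizing $\ell(\overline{\boldsymbol\gamma}(T))-\lambda n(T)$.

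## V. Likelihoods with Corners

A concave function on $\mathbb R$ has a *corner* at $t$ if it is not differentiable there. The hypotheses of [1] allow corners. The next result, proved in Section VII-B, shows that they must be restricted.

**Proposition 1:** *There is an instance of the independent model (2), with three leaves, in which an MLT satisfies (4). For this tree no monotonic matrix satisfies (5), and (6) fails.*

The gap in [1] lies in its Lemma 2, which is stated without proof and would imply the following property of the functions $g_{ij}$.

**(B)** Let $G_1,\dots,G_m$ be sums of the $g_{ij}$ over disjoint nonempty sets of pairs. If their maximizers are not all equal, then the maximizer of $G_1+\dots+G_m$ lies *strictly* between the smallest and the largest of them.

In the presence of a corner, the maximizer of the sum can be an endpoint. The following supplement, proved in Section VII-C, is not needed for Theorem 1.

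**Proposition 2:** *In the independent model (2), with no differentiability assumption, the conclusions of Theorem 1 hold for every tree provided that either*

*(i) property (B) holds, or*

*(ii) no two distinct unordered pairs have functions $g_{ij}$ with a corner at the same point.*

*For location families, $h_{ij}(x|t)=\phi_{ij}(x-t)$, condition (ii) holds for Lebesgue almost every $\mathbf x$.*

*Remark 3:* The proof uses (B) only for the sums attached to pairs of children of one node of the contracted tree. These are the sums whose maximizers are compared in [1]. Thus part (i) covers every instance in which that comparison is valid.

## VI. Final Remarks

For differentiable concave log-likelihoods, the characterization of the MLT comes from the geometry of the set of monotonic matrices. At any such matrix, the feasible directions positively span the whole parameter space of every tree that represents it. The likelihood enters only through the tangent inequality and the linearity of its derivative. A corner destroys that linearity, which is what makes the counterexample possible.

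## VII. Proofs of the Results

### A. Proof of Theorem 1

Assume (4), and write $\overline{\boldsymbol\gamma}$ and $\widehat{\boldsymbol\gamma}$ for the two fits of $\widetilde T$. Contract every internal link of $\widetilde T$ whose ends have the same value under $\overline{\boldsymbol\gamma}$. This gives a tree $T_0$ with $\overline{\boldsymbol\gamma}\in\mathcal G(T_0)$, and every cluster of $T_0$ is a cluster of $\widetilde T$.

The *block* of two siblings $u,w$ of $T_0$ is the set of pairs $\{i,j\}$ with $i\in S(u)$ and $j\in S(w)$. Each pair of leaves lies in exactly one block, determined by the node where their paths from the root separate. Hence the indicator matrices $\mathbf E_B\in\mathcal M$ of the blocks satisfy

$$
\sum_B\mathbf E_B=\mathbf J. \tag{7}
$$

Call the matrices $\mathbf E_B$ and $-\mathbf J$ the *moves*.

*A short step from $\overline{\boldsymbol\gamma}$ along any move gives a monotonic matrix.* Let $\varepsilon>0$ be smaller than the increment of $\overline{\boldsymbol\gamma}$ along every internal link of $T_0$. Subtracting $\varepsilon\mathbf J$ changes no increment. To add $\varepsilon\mathbf E_B$, where $B$ is the block of children $u,w$ of $k$, insert below $k$ a new parent of $u$ and $w$ with value $\overline\gamma_k+\varepsilon$. (If $k$ has no other child, give this value to $k$ itself.) All increments remain positive.

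*Every $\mathbf U\in\boldsymbol\Gamma(\widetilde T)$ is a nonnegative combination of moves.* A block joins two disjoint clusters of $\widetilde T$, so all its pairs have the same nearest common ancestor in $\widetilde T$. Thus $\mathbf U$ takes a single value $U_B$ on each block $B$. With $c=\max_B|U_B|$, equation (7) gives

$$
\mathbf U=\sum_B(U_B+c)\,\mathbf E_B+c\,(-\mathbf J). \tag{8}
$$

Now let $D$ be the derivative of $\ell$ at $\overline{\boldsymbol\gamma}$, a linear functional on $\mathcal M$. By concavity and (4),

$$
D(\widehat{\boldsymbol\gamma}-\overline{\boldsymbol\gamma})\;\ge\;\ell(\widehat{\boldsymbol\gamma})-\ell(\overline{\boldsymbol\gamma})\;>\;0 .
$$

By (8) with $\mathbf U=\widehat{\boldsymbol\gamma}-\overline{\boldsymbol\gamma}$, some move $\mathbf V$ has $D(\mathbf V)>0$. For small $\varepsilon>0$, the matrix $\boldsymbol\gamma=\overline{\boldsymbol\gamma}+\varepsilon\mathbf V$ is monotonic and satisfies (5).

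The remaining assertions follow at once. The tree $T$ of $\boldsymbol\gamma$ differs from $\widetilde T$ by (5). At least one link was contracted, since otherwise a short step toward $\widehat{\boldsymbol\gamma}$ would stay in $\mathcal G(\widetilde T)$ and, by concavity, increase $\ell$. Hence $n(T)\le n(T_0)+1\le n(\widetilde T)$. Finally, if $\widetilde T$ is an MLT, then (5) is impossible. The two maxima in (4) are then equal, and uniqueness of the maximizer gives (6). ∎

### B. Proof of Proposition 1

Let $S=\{1,2,3\}$ and write $y_+=\max(y,0)$. Give every measurement the density

$$
p(x|t)\propto\exp\left(-\tfrac12(x-t)^2-(x-t)_+\right).
$$

The normalizing constant does not depend on $t$, and the log-density is strictly concave in $t$ with maximizer $t=x$. Take $x_{12}=x_{21}=0$, and let the other four measurements equal $1$. Dropping additive constants,

$$
g_{12}(t)=-t^2-2(-t)_+,\qquad g_{13}(t)=g_{23}(t)=-(1-t)^2-2(1-t)_+ .
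$$

All three functions are nonpositive.

Let $\boldsymbol\gamma\in\overline{\mathcal G(T)}$ for any of the four trees $T$ on $S$, and put $t=\min(\gamma_{13},\gamma_{23})$. Then $t$ is the value at the root, so $\gamma_{12}\ge t$. Therefore

$$
\ell(\boldsymbol\gamma)\le g_{12}(\gamma_{12})+g_{13}(t)\le
\begin{cases}
-3, & t\le0,\\
-t^2+g_{13}(t)=-1-2(1-t)^2, & 0\le t\le1,\\
-t^2, & t\ge1 .
\end{cases}
$$

In every case $\ell(\boldsymbol\gamma)\le-1=\ell(\mathbf J)$.

Let $\widetilde T$ be the binary tree with cluster $\{1,2\}$. Since $\mathbf J\in\overline{\mathcal G(\widetilde T)}$, this tree is an MLT, with constrained maximum $-1$. However, $(\gamma_{12},\gamma_{13},\gamma_{23})=(0,1,1)$ lies in $\boldsymbol\Gamma(\widetilde T)$ and has $\ell=0$. So (4) holds, while (5) and (6) fail.

Property (B) fails here too: $g_{12}$ and $g_{13}$ have maximizers $0$ and $1$, and their sum has maximizer $1$. ∎

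### C. Proof of Proposition 2

Assume (4) and keep the notation of Section VII-A. The last paragraph of that section does not use differentiability. It therefore suffices to improve on $\overline{\boldsymbol\gamma}$ by a monotonic matrix whose tree has at most $n(T_0)+1$ internal links. Suppose that this is impossible. We show that (i) and (ii) both fail.

For each block $B$, let $g_B=\sum_{\{i,j\}\in B}g_{ij}$, let $\beta_B$ be its maximizer, and let $\overline\gamma_B$ be the value of $\overline{\boldsymbol\gamma}$ on $B$. The move $\mathbf E_B$ gives no improvement, so $\beta_B\le\overline\gamma_B$. If equality held for every block, then $\overline{\boldsymbol\gamma}$ would maximize $\ell$ among all matrices that are constant on blocks. These include $\boldsymbol\Gamma(\widetilde T)$, contrary to (4). Hence some block $B_1$ has $\beta_{B_1}<t$, where $t=\overline\gamma_{B_1}$.

Let $k$ be the parent of the siblings defining $B_1$, and let $\mathcal B$ be the set of blocks of pairs of children of $k$. For $B\in\mathcal B$, let $d_B$ be the left derivative of $g_B$ at $t$. Then $d_{B_1}<0$. If $d_B>0$, then $\beta_B\ge t$, so $\beta_B=t$. In that case the right derivative at $t$ is nonpositive, and $g_B$ has a corner there.

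Changing the value at $k$ slightly, in either direction, preserves monotonicity. Thus $t$ is a local, and hence the global, maximizer of $\sum_{B\in\mathcal B}g_B$. It follows that $\sum_{B\in\mathcal B}d_B\ge0$, so $d_{B_2}>0$ for some $B_2\in\mathcal B$. The maximizer of the sum is therefore $t=\beta_{B_2}=\max_{B\in\mathcal B}\beta_B$, while $\beta_{B_1}<t$. So (i) fails.

Next, lower the value at $k$ by a small $\varepsilon>0$ and then add $\varepsilon\mathbf E_{B_2}$. The result is monotonic and needs at most one new link. Its net effect is to lower exactly the blocks in $\mathcal B\setminus\{B_2\}$. Since this gives no improvement, $\sum_{B\in\mathcal B\setminus\{B_2\}}d_B\ge0$. This sum contains the negative term $d_{B_1}$, so $d_{B_3}>0$ for some $B_3\ne B_2$. Each of the disjoint blocks $B_2$ and $B_3$ then contains a pair whose function $g_{ij}$ has a corner at $t$. So (ii) fails.

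For a location family, each concave function $\phi_{ij}$ has a countable set $K_{ij}$ of corners. If (ii) fails, then $x_{ij}-x_{lm}\in K_{ij}-K_{lm}$ for two different ordered pairs $(i,j)$ and $(l,m)$. This confines $\mathbf x$ to a countable union of hyperplanes, which has measure zero. ∎
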